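# Optimal Wasserstein Ambiguity Sets for Prescriptive Analytics

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ samples of $(X,Y)\in\mathbb R^{d_x}\times\mathbb R^{d_y}$ and a new covariate $x$, one can certify a decision by optimizing over a type-$p$ Wasserstein ball that contains the law of $Y|X=x$. We determine how small such a ball can be. We assume only that $Y$ is bounded, that $X$ has enough mass near $x$, and that the conditional law is Lipschitz in the type-$q$ distance. For all $1\le p<\infty$ and $1\le q\le\infty$, the optimal radius is of order $n^{-1/D^*}$, where
$$D^*=\max\{\,d_x+d_y,\ \ 2p+d_xp/q,\ \ d_x+2\min(p,d_y)\,\}.$$
The bounds match up to constants, including their dependence on the confidence level, except for logarithmic factors on four critical boundaries. The Nadaraya-Watson nominal distribution attains this exponent if and only if neither $d_y<p<q$ nor $q<p<d_y/2$ holds. In these two regimes we construct a polynomially better one. When $q=\infty$ and $2p>d_x+2d_y$, it achieves the rate of the problem without covariates.

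## 1 Introduction

Covariates help a decision-maker anticipate an uncertain outcome. They also make the relevant distribution harder to learn, because few past observations resemble the present one. This paper measures that difficulty.

**Prescriptive Analytics.** After observing a covariate $x$, the decision-maker would like to solve
$$\min_{z\in\mathcal Z}\ \mathbb E[c(z,Y)\mid X=x].$$
The conditional law $\mu_x$ of $Y$ is unknown and must be inferred from past samples [3].

**Distributionally Robust Optimization (DRO).** Wasserstein DRO minimizes the worst-case cost over a ball around a nominal distribution [4, 5]. If the ball contains the true law, the optimal value bounds the true cost of the decision, and the radius controls how conservative that bound is. Without covariates, the best radius is $n^{-1/\max(2p,d_y)}$, up to a logarithm when $d_y=2p$, and the empirical distribution attains it [6, 7].

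**Kernel Estimates.** Wang, Chen and Wang [1] center the ball at the Nadaraya-Watson reweighting of the past responses. They state a concentration bound whose rate does not depend on $d_x$. Proposition 1 below shows that this bound cannot hold. Their revised paper [2] gives finite-sample bounds for the same center under additive noise. Related proposals use regression residuals [8] or time-dependent weights [9]. Three questions remain. What is the smallest valid radius? Is the kernel estimate the right center? Can some other center remove the dependence on $d_x$?

The closest results concern distributional regression under integrated loss. Dombry, Modeste and Pic [10] find the minimax rate for $p=q=d_y=1$, and point out the difficulty of $p>1$ without strong assumptions. Bénézet, Cheng and Jaimungal [11] analyze local averages for $p=q=1$ in any dimension. Park, Moon and Kim [12] obtain sharp rates for $p=q=1$, and for $p=q>1$ when the conditional densities are bounded above and away from zero. In these settings the loss is a norm, or is controlled by one. That fails for $p>1$ and general distributions [13], which include demands with atoms or with gaps in their support.

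**Our Contributions.** We answer the three questions for all $p$ and $q$, with no density assumption on $Y$.

- **The optimal radius.** Theorem 1 gives matching upper and lower bounds. The exponent $d_x+2\min(p,d_y)$ comes from distributions carried by long, tightly packed curves.
- **The limits of reweighting.** Proposition 1 gives the best exponent for weights computed from the covariates, such as kernel and nearest-neighbor weights. It is suboptimal in exactly two regimes.
- **An optimal nominal distribution.** In those regimes we combine many bandwidths. For scalar responses and $q=\infty$, the center has a closed form (Proposition 3).

**Technical notations.** We write $|\cdot|$ for the maximum norm and $\mu(g)=\int g\,d\mu$. A dyadic number is one of $1,\frac12,\frac14,\dots$, and $p/\infty=0$. The constants $c,C>0$ may change from line to line. They depend only on $p,q,d_x,d_y$ and the constants $L,c_0$ below. We write $a\asymp b$ for $cb\le a\le Cb$.

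## 2 Model Formulation

**Definition 1** (Wasserstein distance). For $1\le p\le\infty$, $\mathcal W_p(\mu,\nu)$ is the infimum of the $L^p$ norm of $|Y-Y'|$ over all couplings of $Y\sim\mu$ and $Y'\sim\nu$.

Fix $x\in[0,1]^{d_x}$. A *center* $\hat\mu$ is any distribution on $[0,1]^{d_y}$ computed from the sample. The DRO problem with radius $\varepsilon$ is
$$\hat J_n=\inf_{z\in\mathcal Z}\ \sup_{\mu:\,\mathcal W_p(\hat\mu,\mu)\le\varepsilon}\ \mathcal R_\mu[c(z,Y)],\tag{1}$$
where $\mathcal R$ is the expectation or another law-invariant risk measure.

**Definition 2** (Optimal radius). A pair $(\hat\mu,\varepsilon)$ is *valid at level $\alpha$* if $\mathbb P(\mathcal W_p(\hat\mu,\mu_x)>\varepsilon)\le\alpha$ in every model satisfying Assumptions 1 and 2 below. The optimal radius $\varepsilon_n^*(\alpha)$ is the infimum of $\varepsilon$ over valid pairs.

We call a center *reweighted* if it equals $\sum_iw_i\delta_{Y_i}$, with probability weights that depend only on $x,X_1,\dots,X_n$. The Nadaraya-Watson center is an example. For the window kernel it is the empirical distribution $\hat\mu_h$ of the responses with $|X_i-x|\le h$, defined arbitrarily if there are none.

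## 3 Theoretical Analysis

**Assumption 1.** The samples $(X_i,Y_i)$ are i.i.d. in $[0,1]^{d_x}\times[0,1]^{d_y}$. For a given $L\ge1$, the conditional laws satisfy $\mathcal W_q(\mu_{x'},\mu_{x''})\le L|x'-x''|$ for all $x',x''$.

The case $q=1$ is the regularity condition of [10, 11]. The case $q=\infty$ contains every model $Y=f(X,U)$ with $U$ independent of $X$ and $f$ being $L$-Lipschitz in its first argument. This includes the additive model of [1] with bounded noise, as well as heteroscedastic and censored responses.

**Assumption 2.** For a given $c_0\in(0,1]$, $\mathbb P(|X-x|\le h)\ge c_0h^{d_x}$ for all $0<h\le1$.

It suffices that $X$ has a density bounded below by $c_0$.

### 3.1 Measure Concentration

Throughout, $\alpha\le1/10$ and $\tau=\log(1/\alpha)\le n$. Define
$$D_1=2p+\frac{d_xp}{q},\qquad D=\max\{D_1,\ d_x+2\min(p,d_y)\},\qquad r_n=n^{-\frac1{d_x+d_y}}+\Big(\frac\tau n\Big)^{\frac1D}.$$
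Call the parameters *critical* if $d_y\in\{p,2p\}$ or $D_1\in\{d_x+d_y,\ d_x+2d_y\}$.

**Theorem 1.** Let $1\le p<\infty$ and $1\le q\le\infty$. If the parameters are not critical, then
$$c\,r_n\le\varepsilon_n^*(\alpha)\le C\,r_n.$$
If they are critical, then $c\,r_n/\log n\le\varepsilon_n^*(\alpha)\le C\,r_n(\log n)^C$.

We compare this with what reweighting can achieve.

**Proposition 1.** Let $k'=d_x\max(1,p/q)$. For a suitable $h$, the center $\hat\mu_h$ is valid with radius
$$C\big[n^{-1/(k'+d_y)}+(\tau/n)^{1/(k'+2p)}\big],$$
multiplied by $\log n$ if $d_y=2p$. Conversely, every valid pair with a reweighted center has $\varepsilon\ge c\,n^{-1/(k'+\max(2p,d_y))}$.

For fixed $\alpha$, the exponents compare as follows. A smaller exponent means a smaller radius.

| Regime | Optimal exponent $D^*$ | Best reweighted center |
|---|---|---|
| $p\le q$ and $p\le d_y$ | $d_x+\max(2p,d_y)$ | the same |
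| $q\le p$ and $d_y\le2p$ | $2p+d_xp/q$ | the same |
| $q<p<d_y/2$ | $\max(2p+d_xp/q,\ d_x+d_y)$ | $d_y+d_xp/q$ |
| $d_y<p<q$ | $\max(2p+d_xp/q,\ d_x+2d_y)$ | $d_x+2p$ |

For the lower bound in Theorem 1, we join two atoms by a long curve and let the covariate slide mass along it. Only the weights of the atoms change, so the motion is hard to detect. The curve is built so that no transport plan gains by taking shortcuts.

The upper bound has three ingredients. First, within distance $R$ of a preliminary estimate, a single norm detects every $\mathcal W_p$ error of size $R/2$. Second, any one linear functional can be estimated at its two-point rate by combining bandwidths. Third, the perturbations that are hard to detect lie close to subspaces of small dimension, so few functionals need to be estimated. When $d_y<p<q$, these subspaces are spanned by random landmarks: a small mass is expensive to move only if it follows a long path, and a long path soon meets a landmark. The proofs are in Appendix A.

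**Remark 1.** The exponent $D^*$ equals the covariate-free exponent $\max(2p,d_y)$ exactly when $q=\infty$ and $2p\ge d_x+2d_y$. For example, with $d_x=d_y=1$, $p=2$ and $q=\infty$, the optimal radius is $n^{-1/4}$, while reweighting gives $n^{-1/5}$.

**Remark 2.** The proofs use the covariate only through its metric and the probabilities of balls. If Assumption 1 has $|x'-x''|^\beta$ on the right, with $0<\beta\le1$, the same results hold with $d_x/\beta$ in place of $d_x$.

### 3.2 Convergence of the Objective Function

Let $J^*=\inf_z\mathcal R_{\mu_x}[c(z,Y)]$, and let $\hat z_n$ solve (1).

**Proposition 2.** Suppose $c(z,\cdot)$ is $L_c$-Lipschitz for every $z$, and $|\mathcal R[A]-\mathcal R[B]|\le L_{\mathcal R}\|A-B\|_{L^p}$. For any valid pair, with probability at least $1-\alpha$,
$$J^*\le\mathcal R_{\mu_x}[c(\hat z_n,Y)]\le\hat J_n\le J^*+2L_cL_{\mathcal R}\,\varepsilon.$$

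By Theorem 1 we can take $\varepsilon=Cr_n$ in the noncritical cases. The event is the same for all costs and risk measures. These include CVaR and measures based on $p$-th moments, which are one reason to use $p>1$.

## 4 Problem Reformulation

### 4.1 Duality

Rounding a center to a grid of mesh $\varepsilon$ at most doubles the radius needed. It leaves a distribution $\sum_iw_i\delta_{y_i}$ with at most $C\varepsilon^{-d_y}$ atoms, which is at most $Cn$ at the radius of Theorem 1. For the expectation and a continuous cost, strong duality [5] turns the inner problem of (1) into
$$\inf_{\lambda\ge0}\Big\{\lambda\varepsilon^p+\sum_iw_i\sup_y\big[c(z,y)-\lambda|y-y_i|^p\big]\Big\}.$$
Once the center is known, the decision problem therefore has the same form as in [1].

### 4.2 Computational Tractability

The general center in Appendix A.3 uses exponentially large nets, and we do not claim that it is efficiently computable. For scalar responses and $q=\infty$ there is a simple formula.

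Let $J$ be the least integer with $2^{-J}\le(\tau/n)^{1/(d_x+2)}$. For $0\le j\le J$, put $h_j=2^{-j}$, let $\hat F_j$ be the distribution function of $\hat\mu_{h_j}$, and set
$$b_j=C\sqrt{\frac{\tau+\min(j,J-j)}{nh_j^{d_x}}},\qquad \hat F(y)=\max_{0\le j\le J}\big(\hat F_j(y-Lh_j)-b_j\big)_+\quad(y<1),$$
with $\hat F(y)=1$ for $y\ge1$. The constant in $b_j$ depends only on $c_0$.

**Proposition 3.** Let $d_y=1$, $q=\infty$ and $2p\ne d_x+2$. The center with distribution function $\hat F$ is valid with the optimal radius $C(\tau/n)^{1/\max(2p,\,d_x+2)}$.

This center does not depend on $p$ and can be computed by sorting.

## 5 Conclusion and Future Research

We have determined the smallest Wasserstein ambiguity ball for a conditional distribution, and when a kernel estimate can serve as its center.

Several questions remain: the exact logarithmic factors in the critical cases, a polynomial-time optimal center for vector responses, and unbounded responses. Our lower bound concerns coverage of the whole conditional law. A certificate for one fixed cost may need a smaller radius.

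## A Proofs for Section 3

Write $k=d_x$ and $d=d_y$, and let $e_1$ be the first unit vector. In all lower bounds $X$ is uniform, so $h^k\le\mathbb P(|X-x|\le h)\le(2h)^k$ for $h\le1$.

### A.1 Proof of Proposition 1

*Upper bound.* Let $\bar\mu_h$ be the law of $Y$ given $|X-x|\le h$. Wasserstein balls are convex, so $\mathcal W_q(\bar\mu_h,\mu_x)\le Lh$. Since the cube has diameter one, $\mathcal W_p\le\mathcal W_q^{\min(1,q/p)}$.

If $nh^k\ge C\tau$, the window contains $m\ge c_0nh^k/2$ samples with probability at least $1-\alpha/2$, by Chernoff's bound. Given their indices, their responses are i.i.d. from $\bar\mu_h$. For laws on the cube, [6, Theorem 1] gives
$$\mathbb E\,\mathcal W_p^p(\hat\mu_h,\bar\mu_h)\le C(m^{-1/2}+m^{-p/d}),$$
with an extra factor $\log(1+m)$ if $d=2p$. Changing one response changes $\mathcal W_p^p$ by at most $1/m$. McDiarmid's inequality then gives, with probability at least $1-\alpha$ and up to that logarithm,
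$$\mathcal W_p(\hat\mu_h,\mu_x)\le C\big[h^{\min(1,q/p)}+(nh^k)^{-1/d}+(\tau/(nh^k))^{1/(2p)}\big].$$
Take $h^{\min(1,q/p)}=C[n^{-1/(k'+d)}+(\tau/n)^{1/(k'+2p)}]$. If this exceeds one, the claim is trivial.

*Lower bound.* Let $(\sum_iw_i\delta_{Y_i},\varepsilon)$ be valid. Put $h=4\varepsilon$ if $q\ge p$, and $h=(200\varepsilon^p)^{1/q}$ if $q<p$. We may assume $h\le1$. Let $N$ be the number of samples with $|X_i-x|\le h$, and let $w_*$ be their total weight. We bound three events that depend only on the covariates.

1. Let $E_1=\{\|w\|_2>4\varepsilon^p\}$. Take $Y$ uniform on $\{0,e_1\}$ and independent of $X$. Then $\mathcal W_p^p=\frac12|\sum_i\pm w_i|$ with independent signs. By the Paley-Zygmund inequality, this is at least $\|w\|_2/4$ with probability at least $3/16$. Hence $\mathbb P(E_1)\le16\alpha/3$.

2. Let $E_2=E_1^c\cap\{w_*\le1/2\}$. If $q\ge p$, take $Y=|X-x|e_1$, so that $\mathcal W_p\ge h/2>\varepsilon$ on $E_2$. If $q<p$, take $Y=B\min(|X-x|/h,1)e_1$ with an independent $B\sim\mathrm{Bernoulli}(h^q)$. Then $\mathcal W_p^p\ge\sum_{|X_i-x|>h}w_iB_i$. On $E_2$ this sum has conditional mean at least $100\varepsilon^p$ and variance at most $3200\varepsilon^{2p}$, so it exceeds $\varepsilon^p$ with probability at least $1/2$. In both cases $\mathbb P(E_2)\le2\alpha$.

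3. Let $E_3=\{w_*>1/2,\ N(16\varepsilon)^d\le1/4\}$. Take $Y$ uniform on the cube and independent of $X$. On $E_3$, mass $1/4$ must travel at least $8\varepsilon$. Hence $\mathbb P(E_3)\le\alpha$.

With probability at least $1/6$ none of these events occurs. Then $N\ge w_*^2/\|w\|_2^2\ge c\varepsilon^{-2p}$ and $N\ge c\varepsilon^{-d}$. Since $\mathbb EN\le n(2h)^k\le Cn\varepsilon^{k'}$, the bound follows. $\square$

For $q=\infty$, the three models above are fixed and have additive noise. They therefore contradict the radius $Cn^{-1/2}$ implied by [1, Theorem 1].

### A.2 Proof of Theorem 1: lower bound

**The exponent $k+d$.** Divide the cube into $M=h^{-d}$ cells with centers $z_1,\dots,z_M$, where $1/h$ is the least integer such that $n(h/2)^k\le M/8$. For signs $\sigma\in\{\pm1\}^M$ and $U$ uniform on $\{1,\dots,M\}$, let
$$Y=z_U+\sigma_U\,(h/4-|X-x|)_+\,e_1.$$
This satisfies Assumption 1 for every $q$.

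Draw $\sigma$ uniformly. Call $l$ *seen* if some sample has $U_i=l$ and $|X_i-x|<h/4$. Obtain $\sigma'$ by reversing all unseen signs. Then $(\sigma,\text{data})$ and $(\sigma',\text{data})$ have the same law.

By Markov's inequality, at least half of the cells are unseen with probability at least $3/4$. An unseen atom of $\mu_x^\sigma$ is at distance at least $h/2$ from the support of $\mu_x^{\sigma'}$, so on this event $\mathcal W_p(\mu_x^\sigma,\mu_x^{\sigma'})\ge h/4$. Every center therefore errs by at least $h/8$ with probability at least $3/8$. Thus $\varepsilon_n^*(\alpha)\ge cn^{-1/(k+d)}$.

The other two exponents need a curve without cheap shortcuts. We use a Peano curve with gaps, in the tradition of Osgood's curves [14] and Assouad's snowflake embeddings [15].

**Lemma 1.** For $m\ge2$ there is an injective $1$-Lipschitz curve $\Psi_m:[0,N_m]\to[0,\ell_m]^d$ with
$$|t-t'|\le2+C|\Psi_m(t)-\Psi_m(t')|^p.\tag{2}$$
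Here $3^{md}\le N_m\le C3^{md}$ and $\ell_m\asymp N_m^{1/\min(p,d)}$, except that $\ell_m\asymp m3^m$ if $p=d>1$.

*Proof.* For $p=1$ use a segment. Let $p>1$ and $g_m=3^{md/p}$. Each curve runs from the origin to the opposite corner of its cube and is parametrized by arc length in the maximum norm. Let $\Psi_0$ be the diagonal of the unit cube.

To build $\Psi_{m+1}$, arrange $3^d$ cubes of side $\ell_m$ in a grid, with gaps of width $g_m$. Order their indices $a\in\{0,1,2\}^d$ in the usual back-and-forth order. In cube $a$, place a copy of $\Psi_m$ reflected to run in direction $(-1)^{\sum_{l\ne i}a_l}$ in each coordinate $i$.

Consecutive indices differ in one coordinate $i$, by exactly this sign, and the directions in all other coordinates reverse. So each exit corner faces the next entry corner across a gap. Join them by an axis-parallel *link*. Then
$$\ell_{m+1}=3\ell_m+2g_m,\qquad N_{m+1}=3^dN_m+(3^d-1)g_m,$$
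which gives the stated orders.

Put $v_i=\min(g_i,\ell_i)\asymp g_i$. We show by induction on $m$ that
$$r:=|\Psi_m(t)-\Psi_m(t')|<v_i\quad\Longrightarrow\quad|t-t'|\le2N_i.$$
This is trivial for $m\le i$. Consider $\Psi_{m+1}$ with $m\ge i$. Its cubes and links are products of intervals whose endpoints lie in one $v_m$-separated set. Two of them therefore either meet or are at distance at least $v_m\ge v_i$. The only pairs that meet are a link and a cube at its end, which also shows injectivity. Three cases remain.

- If both points lie in one cube, use the induction hypothesis.
- If both lie on one link, then $|t-t'|=r\le N_i$.
- If one lies on a link and the other in an adjoining cube, both are within $r<\ell_i$ of the common corner. The corner subcube of side $\ell_i$ contains only the terminal copy of $\Psi_i$. Hence $|t-t'|\le r+N_i\le2N_i$.

Now take the least $i$ with $r<v_i$. If $i=0$, then $|t-t'|\le2$. Otherwise $|t-t'|\le2N_i\le Cv_{i-1}^p\le Cr^p$. $\square$

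**The remaining exponents.** Take such a curve and drop the index $m$. Let $K\ge N$ and $Z=2K+N$. Let $U$ be uniform on $[-K,K+N]$, and let $T_\theta$ be the point of $[0,N]$ nearest to $U+\theta$. For $0\le\theta\le5$, the law of $T_\theta$ has density $1/Z$ on $(0,N)$, an atom of mass $(K-\theta)/Z$ at $0$, and an atom of mass $(K+\theta)/Z$ at $N$.

We compare two models of the form $Y=\Psi(T_{\theta(X)})/\ell$. Model 0 has $\theta\equiv0$. Model 1 has
$$\theta(x')=5\,(1-|x'-x|/b)_+,\qquad b=5(N/K)^{1/q}/\ell.$$

*Regularity.* Since $T_\theta-T_{\theta'}=\int_{\theta'}^\theta\mathbb I\{0<U+s<N\}\,ds$, Minkowski's inequality gives $\|T_\theta-T_{\theta'}\|_{L^q}\le|\theta-\theta'|(N/K)^{1/q}$. Both models therefore satisfy Assumption 1.

*Information.* The conditional laws agree unless $|X-x|<b$, and their $\chi^2$ divergence is at most $50/(KZ)\le25/K^2$. The Kullback-Leibler divergence between the two samples thus satisfies
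$$\mathrm{KL}\le25\,n(2b)^k/K^2.\tag{3}$$

*Separation.* Since $N\ge4$, the additive term in (2) can be dropped, after doubling $C$, when $t,t'\in\{0,N\}$. Hence
$$|t-t'|\le2\,\mathbb I\{0<t<N\}+2\,\mathbb I\{0<t'<N\}+C|\Psi(t)-\Psi(t')|^p.$$
A coupling of $\mu_x^0$ and $\mu_x^1$ pulls back to a coupling of $T_0$ and $T_5$, whose means differ by $5N/Z$. The indicators account for $4N/Z$. Therefore
$$\mathcal W_p(\mu_x^0,\mu_x^1)\ge c\,(N/K)^{1/p}/\ell.\tag{4}$$

The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ [16, Lemma 2.6]. If $\mathrm{KL}\le\tau/4$, this exceeds $2\alpha$, so $\varepsilon_n^*(\alpha)$ is at least half of (4). We make two choices for which (3) is at most $\tau/4$.

- Take $m=2$ and $K=C(n/\tau)^{1/(2+k/q)}$. This gives $\varepsilon_n^*(\alpha)\ge c(\tau/n)^{1/D_1}$.
- Take $K=N$ and the least admissible $m$. This gives $\varepsilon_n^*(\alpha)\ge c/\ell_m\ge c(\tau/n)^{1/(k+2\min(p,d))}$, with a loss of at most $\log n$ if $p=d$. $\square$

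### A.3 Proof of Theorem 1: upper bound

Proposition 1 covers the first two rows of the table. We may therefore assume
$$\text{Case I: } q<p<d/2,\qquad\text{or}\qquad\text{Case II: } d<p<q.$$
In particular, $p>1$.

Round all responses to the finite grid $\Gamma=\zeta\mathbb Z^d\cap[0,1)^d$, where $\zeta=2^{-n}$. Let $\mu^*$ be the rounded version of $\mu_x$. Since $\zeta\le r_n$, it suffices to estimate $\mu^*$. From now on all measures live on $\Gamma$.

We will halve the error repeatedly, with a fresh batch of samples each time. Steps 1-5 describe one round. Fix the batch size $m\le n$, a dyadic $R$ and a distribution $\sigma$, and suppose that $\mu^*$ belongs to the convex set
$$\mathcal B=\{\mu:\mathcal W_p(\mu,\sigma)\le R\}.$$
Within a round, $\tau\ge1$ denotes an arbitrary confidence parameter.

#### Step 1: A local norm

Let $\mathcal G$ consist of the functions $g$ for which some $1$-Lipschitz $\Lambda\ge0$ with $\|\Lambda\|_{L^p(\sigma)}\le3R$ satisfies
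$$|g(y)-g(y')|\le(\Lambda(y)+|y-y'|)^{p-1}|y-y'|\qquad\text{for all }y,y'.$$
On signed measures of total mass zero, define the norm $\|u\|=R^{-p}\sup_{g\in\mathcal G}u(g)$. Distances to sets refer to this norm, and $\|u\|_1=\sum_y|u(y)|$.

A *flow* is a nonnegative measure $\gamma$ on $\Gamma^2$. Write $\partial\gamma$ for its first marginal minus its second, and $\operatorname{cost}(\gamma)=\int|y-y'|^pd\gamma$. The next lemma is in the spirit of Peyre's comparison [17], and uses the Hopf-Lax formula as in [18].

**Lemma 2.** Let $\mu,\nu\in\mathcal B$.

(a) If the first marginal of $\gamma$ is at most $2(\mu+\nu)$ and $\operatorname{cost}(\gamma)\le(\delta R)^p$, then $\|\partial\gamma\|\le C(\delta+\delta^p)$. In particular, $\|\mu-\nu\|\le C$.

(b) If $\mathcal W_p(\mu,\nu)\ge R/2$, then $\|\mu-\nu\|\ge c_*$, where $c_*>0$ depends only on $p$.

*Proof.* (a) Since $\Lambda$ is $1$-Lipschitz, its $L^p$ norm under $\mu$ or $\nu$ is at most $4R$. Hölder's inequality gives $\partial\gamma(g)\le(CR+\delta R)^{p-1}\delta R$.

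(b) Let $W=\mathcal W_p(\mu,\nu)\le2R$ and $W'=\mathcal W_p(\mu,\frac{\mu+\nu}2)$. The $i$-th and $(i+1)$-th terms of the sequence $2^{-i}\mu+(1-2^{-i})\nu$ are within distance $2^{-i/p}W'$. Summing over $i\ge0$ gives $W\le CW'$.

Put $Q_t\phi(y)=\min_z\{\phi(z)+t^{1-p}|y-z|^p\}$. This is at most $\phi(y)$ and is nonincreasing in $t$. By convexity of $r\mapsto r^p$,
$$Q_{t+s}\phi(z)\le Q_t\phi(y)+s^{1-p}|y-z|^p.$$
Kantorovich duality provides $\phi$ and $\psi=Q_1\phi$ with
$$2W'^p=(\mu+\nu)(\psi)-2\mu(\phi)=[\nu(\psi)-\mu(\phi)]-\mu(\phi-\psi).$$
The bracket is at most $W^p$, so $\mu(\phi-\psi)\le W^p$. The function $g=Q_{1/2}\phi$ lies between $\psi$ and $\phi$. Hence $(\nu-\mu)(g)\ge2W'^p\ge cR^p$.

It remains to show that $g/C\in\mathcal G$. Set
$$\Lambda(y)=\min_z\{(\phi-\psi)(z)^{1/p}+|y-z|\}.$$
It is $1$-Lipschitz, and $\|\Lambda\|_{L^p(\sigma)}\le W+R\le3R$. Let $a$ be the distance from $y$ to a minimizer in $Q_{1/2}\phi(y)$. For every $z$,
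$$\big(2^{p-1}-(4/3)^{p-1}\big)a^p\le Q_{1/2}\phi(y)-Q_{3/4}\phi(y)\le(\phi-\psi)(z)+(2^{p-1}+4^{p-1})|y-z|^p.$$
Thus $a\le C\Lambda(y)$. Using the same minimizer at $y'$, with $r=|y-y'|$, gives
$$g(y')-g(y)\le2^{p-1}\big((a+r)^p-a^p\big)\le C(\Lambda(y)+r)^{p-1}r.$$
For the other direction, exchange $y$ and $y'$ and use $\Lambda(y')\le\Lambda(y)+r$. $\square$

#### Step 2: One linear functional

Put $\eta(h)=(mh^k)^{-1/2}$. For $t\ge1$, let $\mathcal U_t$ be the set of differences $\mu-\nu$, with $\mu,\nu\in\mathcal B$, such that for every dyadic $h$ there is a flow $\pi_h$ with the following properties:

- its marginals are at most $\mu$ and $\nu$, respectively;
- its total mass is at least $1-t\eta(h)$;
- the $L^q(\pi_h)$ norm of $|y-y'|$ is at most $6Lh$.

The set $\mathcal U_t$ is convex, symmetric and compact. It equals $\mathcal B-\mathcal B$ when $t\ge\sqrt m$, because $\pi_h=0$ is then allowed. Let $\omega_t(g)=\max_{u\in\mathcal U_t}u(g)$. The next lemma adapts an argument of Donoho and Liu [19] and of Juditsky and Nemirovski [20].

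**Lemma 3.** For every function $g$ and every $t\ge1$, there is a statistic $\hat g_t$ with
$$\mathbb P\big(|\hat g_t-\mu^*(g)|>\omega_t(g)\big)\le Ce^{-ct^2}.$$

*Proof.* Let $H$ be the finite set of dyadic $h$ with $mh^k\ge t^2$. Let $\Theta$ be the compact convex set of tuples of distributions $(\mu,(\mu^h)_{h\in H})$ with $\mu\in\mathcal B$ and $\mathcal W_q(\mu,\mu^h)\le3Lh$. Let $\omega'$ be the maximum of $(\mu-\nu)(g)$ over pairs of tuples satisfying $\|\mu^h-\nu^h\|_1\le2t\eta(h)$ for all $h\in H$.

For such a pair, glue couplings of $(\mu,\mu^h)$, $(\mu^h,\nu^h)$ and $(\nu^h,\nu)$, taking the outer ones optimal and the middle one maximal. Restricting to the event that the two middle points coincide produces a flow $\pi_h$. For $h\notin H$, take $\pi_h=0$. Hence $\omega'\le\omega_t(g)$.

The constraints defining $\omega'$ are strictly feasible. Lagrange duality therefore gives functions $f_h$ such that, for all pairs of tuples in $\Theta$,
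$$(\mu-\nu)(g)-\sum_h(\mu^h-\nu^h)(f_h)\le\omega'-S,\qquad S=\sum_h2t\eta(h)\|f_h\|_\infty.$$
Let $b$ be any one value of $\mu(g)-\sum_h\mu^h(f_h)$ on $\Theta$, and set $\hat g_t=b+\sum_h\hat\mu_h(f_h)$.

Outside an event of probability $Ce^{-ct^2}$, every window $h\in H$ contains $m_h\ge c_0mh^k/2$ samples. Condition on covariates with this property, and let $\mu^h$ be the conditional mean of $\hat\mu_h$. Then $\mathcal W_q(\mu^*,\mu^h)\le Lh+2\zeta\le3Lh$, so $(\mu^*,(\mu^h))\in\Theta$. Thus
$$|\hat g_t-\mu^*(g)|\le\omega'-S+\Big|\sum_h(\hat\mu_h-\mu^h)(f_h)\Big|.$$
Grouped by sample, the last sum has independent centered terms. Their bounds form a vector of Euclidean norm at most $2\sum_h\|f_h\|_\infty m_h^{-1/2}\le CS/t$. By Hoeffding's inequality, the sum exceeds $S$ in absolute value with probability at most $2e^{-ct^2}$. $\square$

#### Step 3: From subspaces to estimators

**Lemma 4.** Let $t_0,\dots,t_{l^*}\ge1$ with $t_{l^*}\ge\sqrt m$. Let $V_0=\{0\}$, and let $V_1,\dots,V_{l^*}$ be random subspaces with $\dim V_l\le M_l$. Suppose that, for a sufficiently large constant $C_1$,
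$$\sup_{u\in\mathcal U_{t_l}}\mathbb E\operatorname{dist}(u,V_l)\le\delta_l\quad(l\ge0),\qquad t_{l-1}^2\ge C_1\big(\tau+l+M_l\log(2+1/\delta_l)\big)\quad(l\ge1).$$
Then some estimator $\hat\nu\in\mathcal B$ satisfies $\|\hat\nu-\mu^*\|\le C\sum_l2^l\delta_l$ with probability at least $1-e^{-\tau}$. If the subspaces are deterministic, the factors $2^l$ can be omitted.

*Proof.* For each $l\ge1$ we will choose a family $\mathcal T_l$ of at most $2(1+C/\delta_l)^{M_l}$ functions, without using the batch. Let $\hat\nu$ be any member of $\mathcal B$ with
$$|\hat\nu(g)-\hat g_{t_{l-1}}|\le\omega_{t_{l-1}}(g)\qquad\text{for all $l$ and all }g\in\mathcal T_l,$$
or $\sigma$ if there is none. By Lemma 3 and a union bound, $\mu^*$ meets these constraints with probability at least $1-e^{-\tau}$. On that event $u=\hat\nu-\mu^*$ lies in $\mathcal U_{t_{l^*}}$, and
$$|u(g)|\le2\omega_{t_{l-1}}(g)\qquad(g\in\mathcal T_l).\tag{5}$$

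*Deterministic subspaces.* Let $G_l$ be a $\delta_l$-net of the dual unit ball, for the seminorm given by restriction to $V_l$. We can take $|G_l|\le(1+2/\delta_l)^{M_l}$ and $G_0=\{0\}$. For $g\in G_l$, let $g^-\in G_{l-1}$ be its approximant. Put $\mathcal T_l=\{g-g^-:g\in G_l\}$.

Every element of $\mathcal U_{t_l}$ is within $\delta_l$ of an element of $V_l$ of norm at most $C$. So a functional $w$ of norm at most $2$, whose restriction to $V_l$ has norm at most $\delta_l$, satisfies $\omega_{t_l}(w)\le C\delta_l$. Any $g$ in the dual unit ball telescopes into one element of each $\mathcal T_l$, plus a remainder of this kind at level $l^*$. By (5), $u(g)\le C\sum_l\delta_l$.

*Random subspaces.* Let $S_l$ be a maximal $10\delta_l$-separated subset of $\mathcal U_{t_l}$. By Markov's inequality and averaging, some realization of $V_l$ is within $2\delta_l$ of at least half of $S_l$. The corresponding nearest points of $V_l$ are $6\delta_l$-separated and have norm at most $C$. Comparing volumes gives $|S_l|\le2(1+C/\delta_l)^{M_l}$.

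For each $v\in2S_l$, the separation theorem gives a functional $g_v$ of norm at most one with
$$v(g_v)-2\omega_{t_{l-1}}(g_v)=\operatorname{dist}(v,2\mathcal U_{t_{l-1}}).$$
Let $\mathcal T_l$ consist of these functionals, and put $\Delta_l=\operatorname{dist}(u,2\mathcal U_{t_l})$. Some $v\in2S_l$ has $\|u-v\|\le\Delta_l+20\delta_l$. By (5),
$$\operatorname{dist}(v,2\mathcal U_{t_{l-1}})\le(v-u)(g_v)\le\|u-v\|.$$
Hence $\Delta_{l-1}\le2(\Delta_l+20\delta_l)$. Since $\Delta_{l^*}=0$ and $\|u\|\le\Delta_0+2\delta_0$, the claim follows. $\square$

#### Step 4: Random landmarks

The next lemma is the geometric core of Case II. Hitting long paths with random vertices is a device from graph algorithms [21].

**Lemma 5.** Let $p>d$. Draw $M\ge1$ independent uniform points of $\Gamma$, called landmarks, and let $V$ be the space of mass-zero measures on them. Let $\mu,\nu\in\mathcal B$, let $\gamma$ be a flow with both marginals at most $\mu+\nu$, and put $v=\partial\gamma$. Suppose that $s$ is dyadic, $a\le R$, and
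$$\frac{\|v\|_1\,s^{p-d}}M+\int_{|y-y'|>s}|y-y'|^p\,d\gamma\le Ca^p.\tag{6}$$
Then $\mathbb E\operatorname{dist}(v,V)\le Ca/R$.

*Proof.* We construct flows $\gamma^+$ and $\gamma^-$, with first marginals at most $2(\mu+\nu)$ and expected costs at most $Ca^p$, such that $v-\partial\gamma^++\partial\gamma^-\in V$. Lemma 2(a) and Jensen's inequality then finish the proof.

Suppose first that $Ms^d\ge1$. Let $\gamma^\pm$ move the positive and negative parts of $v$ to their nearest landmarks. The distance from a grid point to the nearest landmark exceeds $r$ with probability at most $e^{-Mr^d}$. The expected cost is therefore at most $C\|v\|_1M^{-p/d}\le C\|v\|_1s^{p-d}/M$.

Now suppose that $Ms^d<1$. By the flow decomposition theorem, $\gamma$ is a sum of cycles and of simple paths, and the paths have total weight $\|v\|_1/2$. Discard the cycles. Partition the cube into cells of side $s$, and mark the cells that contain a landmark.

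Follow each path up to its first vertex in a marked cell, step to a landmark in that cell, and put this piece into $\gamma^+$. Do the same for the reversed path, and put that piece into $\gamma^-$. If the path meets no marked cell, put the whole path into $\gamma^+$ instead. What remains of $v$ is supported on the landmarks.

A piece visits more than $j$ distinct cells only if the first $j$ are unmarked. This has probability at most $e^{-jMs^d}$. Hence a piece visits at most $2/(Ms^d)$ distinct cells on average.

Finally, shorten each piece, leaving any step to a landmark unchanged. From the current vertex, jump to the last vertex of the piece in the same cell, follow the original edge out of that vertex, and repeat. This keeps the endpoints. Each visited cell now contributes at most one original edge and at most two further steps of length at most $s$. Original edges longer than $s$ are paid for by the integral in (6). All other steps cost at most $Cs^p/(Ms^d)$ per unit weight, on average. The expected cost is thus at most $Ca^p$.

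The steps of a piece start at distinct vertices of its original path. The total weight of the paths through a vertex is at most the sum of the marginals of $\gamma$ there. This gives the bound on the first marginals. $\square$

#### Step 5: Choosing the scales

Let $\kappa$ be the minimum of $|D_1-k-e|/(D_1+1)$ over $e\in\{0,d\}$ in Case I, and over the single value $e=2d$ in Case II. Then $\kappa>0$ unless the parameters are critical. Put $\lambda(\rho)=1$ if $\kappa>0$, and $\lambda(\rho)=\log_2(2/\rho)$ if $\kappa=0$.

**Lemma 6.** Let $\rho\le R$ be dyadic, and suppose that
$$m\ge C\,(R/\rho)\big(\tau\rho^{-D}+\rho^{-(k+d)}\big).\tag{7}$$
Then some estimator $\hat\nu\in\mathcal B$ satisfies $\|\hat\nu-\mu^*\|\le C\lambda(\rho)\rho/R$ with probability at least $1-e^{-\tau}$.

*Proof.* Write $\rho=2^{-J}$. For $0\le j\le J$, put
$$s_j=2^{-j},\qquad a_j=\rho\,2^{-\kappa\min(j,J-j)},$$
so that $a_j\le s_j$ and $\sum_ja_j\le C\lambda(\rho)\rho$. Let $h_j$ be the largest dyadic number not exceeding $s_j(a_j/s_j)^{p/q}/(12L)$, and let $\eta_j=\eta(h_j)$. For the values of $e$ listed above,
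$$m\,\eta_j^2s_j^{-e}\le C\Big(\frac{a_j}{s_j}\Big)^{2p}a_j^{-D_1}s_j^{D_1-k-e}\le C\Big(\frac{a_j}{s_j}\Big)^{2p}\,\frac{a_j}\rho\,\rho^{-\max(D_1,k+e)}.\tag{8}$$
The second inequality uses the definition of $\kappa$, together with $\min(j,J-j)\le j$ if $D_1\ge k+e$, and $\min(j,J-j)\le J-j$ otherwise.

*Case I.* Choose one grid point in each cell of side $s_j$ that meets $\Gamma$. Let $V_j$ be the space of mass-zero measures on these points. Then $V_0=\{0\}$ and $\dim V_j\le s_j^{-d}$. Set $t_J=\sqrt m$ and
$$t_j^2=C'\big(\tau+s_j^{-d}R/a_j\big)\qquad(j<J).$$
By (7) and (8), $t_j\eta_j\le(a_j/s_j)^p$ for $j<J$, provided the constant in (7) is large compared with $C'$.

Let $u=\mu-\nu\in\mathcal U_{t_j}$ with $j<J$. Let $\pi$ be the part of $\pi_{h_j}$ on pairs at distance at most $s_j$. Since $q<p$,
$$\operatorname{cost}(\pi)\le(6Lh_j)^qs_j^{p-q}\le a_j^p.$$
The parts of $\mu$ and $\nu$ not matched by $\pi$ have mass at most $t_j\eta_j+(6Lh_j/s_j)^q\le2(a_j/s_j)^p$ each. Moving them to the chosen points of their cells costs at most $4a_j^p$. Lemma 2(a) gives $\operatorname{dist}(u,V_j)\le\delta_j:=Ca_j/R$. For $j=J$, the same bound follows by moving all of $\mu$ and $\nu$, since $s_J=a_J$.

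For large $C'$, the deterministic part of Lemma 4 applies and gives the claim.

*Case II.* Let $V$ be the space in Lemma 5. We first show that, for every dyadic $\rho\le R$,
$$m\ge(t/M)^2\rho^{-D}\quad\Longrightarrow\quad\sup_{u\in\mathcal U_t}\mathbb E\operatorname{dist}(u,V)\le C\lambda(\rho)\rho/R.\tag{9}$$
Here $D=\max(D_1,k+2d)$. Under the hypothesis of (9), inequality (8) with $e=2d$ gives
$$t\eta_js_j^{p-d}/M\le Ca_j^p.\tag{10}$$

For $u=\mu-\nu\in\mathcal U_t$, write $\pi_j=\pi_{h_j}$ and $\xi_j=u-\partial\pi_j$. Then $\|\xi_j\|_1\le2t\eta_j$, and
$$u=\partial\pi_J+\xi_0+\sum_{j=1}^J(\xi_j-\xi_{j-1}).$$
We treat the terms in turn.

- Since $p<q$, we have $\operatorname{cost}(\pi_J)\le(6Lh_J)^p\le\rho^p$. Hence $\|\partial\pi_J\|\le C\rho/R$.
- We have $\xi_0=\partial\gamma$ for any coupling $\gamma$ of the parts left unmatched by $\pi_0$. By (10), condition (6) holds with $s=1$ and $a=a_0$.
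- We have $\xi_j-\xi_{j-1}=\partial\gamma$, where $\gamma$ is $\pi_{j-1}$ plus the reversal of $\pi_j$. We check (6) with $s=s_j$ and $a=a_j$. Its first term is at most $Ca_j^p$, by (10) at $j$ and $j-1$. For $q<\infty$, the integral is at most $Cs_j^{p-q}(h_{j-1}^q+h_j^q)\le Ca_j^p$. For $q=\infty$ it vanishes, because $6Lh_j\le6Lh_{j-1}\le s_j$.

Lemma 5 and the triangle inequality now give (9).

Let $A=\lceil8^D\rceil$. We apply (9) with
$$\rho_l=4^{-l}\rho,\qquad M_l=A^l,\qquad t_l^2=C'\tau\,(R/\rho)\,A^{4l/3},$$
for $l=0,1,\dots$, until $t_l\ge\sqrt m$. Its hypothesis follows from (7), because $A^{-2l/3}4^{lD}\le1$. A single landmark gives $V_0=\{0\}$.

With $\delta_l=C\lambda(\rho_l)\rho_l/R$, we have $M_l\log(2+1/\delta_l)\le C\,l\,A^lR/\rho$ for $l\ge1$. So Lemma 4 applies for large $C'$. The resulting error is at most $C\sum_l2^l\delta_l\le C\lambda(\rho)\rho/R$. $\square$

#### Step 6: Iteration

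Let $\rho$ be the largest dyadic number below $cR/\lambda(R)$. For small $c$, the error in Lemma 6 is less than $c_*$. Lemma 2(b) then gives $\mathcal W_p(\hat\nu,\mu^*)<R/2$. One round therefore halves the radius with probability at least $1-e^{-\tau}$, using at most
$$C\lambda(R)^C\big(\tau R^{-D}+R^{-(k+d)}\big)$$
samples.

Return to $\tau=\log(1/\alpha)$, and start from any $\sigma$ with $R=1$. In round $i=0,\dots,I-1$, use fresh samples, the radius $R=2^{-i}$, the confidence parameter $\tau+I-i$, and the previous output as $\sigma$. All rounds succeed with probability at least $1-\sum_{j\ge1}e^{-\tau-j}\ge1-\alpha$. The final error is then at most $2^{-I}$, and the total number of samples is at most
$$C\lambda(2^{-I})^C\big(\tau2^{ID}+2^{I(k+d)}\big).$$
Take the largest $I$ for which this is at most $n$, or $I=0$ if there is none. Then $2^{-I}\le Cr_n$ if $\kappa>0$, and $2^{-I}\le Cr_n(\log n)^C$ if $\kappa=0$. $\square$

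### A.4 Proof of Proposition 2

The first inequality holds by the definition of $J^*$. With probability at least $1-\alpha$ the ball contains $\mu_x$, which gives the second. On that event, every $\mu$ in the ball is within $2\varepsilon$ of $\mu_x$. An optimal coupling gives
$$\mathcal R_\mu[c(z,Y)]\le\mathcal R_{\mu_x}[c(z,Y)]+2L_cL_{\mathcal R}\,\varepsilon.$$
Take the supremum over $\mu$ and the infimum over $z$. $\square$

## B Proofs for Section 4

### B.1 Proof of Proposition 3

Let $F$ and $\bar F_j$ be the distribution functions of $\mu_x$ and $\bar\mu_{h_j}$. Apply Chernoff's bound to the window counts and the Dvoretzky-Kiefer-Wolfowitz inequality within each window. For a large constant in $b_j$,
$$\mathbb P\big(\|\hat F_j-\bar F_j\|_\infty>b_j\big)\le\tfrac14e^{-\tau-\min(j,J-j)}.$$
(The event is empty if $b_j\ge1$.) These probabilities sum to at most $\alpha$. Suppose that none of the events occurs.

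Since $\mathcal W_\infty(\bar\mu_{h_j},\mu_x)\le Lh_j$, we have $F(y-Lh_j)\le\bar F_j(y)\le F(y+Lh_j)$. Hence, for every $j$,
$$F(y-2Lh_j)-2b_j\le\hat F(y)\le F(y).$$
Extend the quantile function by $F^{-1}(v)=1$ for $v>1$. Then
$$0\le\Delta(v):=\hat F^{-1}(v)-F^{-1}(v)\le2Lh_j+\big[F^{-1}(v+2b_j)-F^{-1}(v)\big].$$
The bracket has integral at most $2b_j$ over $(0,1)$. So the set $\{\Delta>3Lh_j\}$ has measure at most $2b_j/h_j$. Summing over the levels,
$$\mathcal W_p^p(\hat\mu,\mu_x)=\int_0^1\Delta^p\,dv\le Ch_J^p+C\sum_{j=1}^Jh_j^{\,p-1-d_x/2}\sqrt{\frac{\tau+\min(j,J-j)}n}.$$
If $2p>d_x+2$, the right side is at most $C\sqrt{\tau/n}$. If $2p<d_x+2$, it is at most $Ch_J^p$. This is the stated radius, and it matches the lower bound of Appendix A.2. $\square$
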